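# GLOBAL COMPLEXITY OF THE EXTENDED NEWTON'S METHOD FOR CONE INCLUSIONS ON RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robinson's extension of Newton's method to an inclusion $f(p)\in K$ is studied far from the solution set. The steps are truncated at a length proportional to $1/\mu$, where $\mu$ bounds the condition number at the iterates. The usual residual estimate allows $O(\mu^2)$ truncated steps before quadratic convergence begins. For sufficiently smooth mappings on a fixed compact subset of a Riemannian manifold, we reduce this number to $O(\mu^{3/2+\varepsilon})$ for every closed convex cone, to $O(\mu^{4/3+\varepsilon})$ for a semialgebraic cone, and to $O(\mu^{1+\varepsilon})$ for a polyhedral cone. None of the three exponents can be lowered for this method. In particular, $4/3$ is attained by a semidefinite cone, and $3/2$ is approached by quadratic mappings as the dimension grows. As an application, we obtain the same bounds for steepest descent in vector optimization.

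## 1. INTRODUCTION

Nonlinear equations, inequalities and matrix inequalities can all be written as an inclusion
$$f(p)\in K, \tag{1.1}$$
where $K$ is a closed convex cone. Robinson [13] extended Newton's method to (1.1) by taking the shortest step that solves the linearized inclusion, and he proved a theorem of Kantorovich's type. Related results under majorant conditions appear in [4, 9]. Wang, Huang and Li [15] treated mappings $f$ from a Riemannian manifold $M$ into $\mathbb R^n$ and extended Smale's theory of approximate zeros to this setting.

These theorems recognize a good initial point. They do not say how long the method takes to reach one. We study this question for the following algorithm, in which
$$\Lambda(p):=\{v\in T_pM \mid f(p)+Df(p)v\in K\}.$$

**Algorithm 1.1.** Fix $p_0\in M$ and $h>0$. For $k=0,1,\dots$, as long as $\Lambda(p_k)\ne\emptyset$, let $v_k$ be the element of least norm in $\Lambda(p_k)$ and put
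$$t_k=\min\{1,h/\|v_k\|\},\qquad p_{k+1}=\exp_{p_k}(t_kv_k).$$

For $h=\infty$ this is the method of [15]. Its behavior depends on the convex process $W_pv:=Df(p)v-K$ through the number
$$\|W_p^{-1}\|:=\sup_{\|y\|\le1}\ \inf\{\|v\| \mid Df(p)v\in y+K\}\in[0,\infty].$$
The algorithm is unchanged when $f$ is multiplied by a positive number, so we normalize a $C^\ell$ norm of $f$ to be at most one. Then $\|W_p^{-1}\|$ is a condition number.

Given a compact set $\Omega\subset M$, a threshold $\mu\ge2$ and $0<c\le1$, take $h=c/\mu$ and define
$$T:=\min\{k \mid p_k\notin\Omega,\ \text{ or }\ \|W_{p_k}^{-1}\|>\mu,\ \text{ or }\ \|v_k\|\le h\}. \tag{1.2}$$
If $c\le1/4$ and neither of the first two alternatives holds at $k=T$, then quadratic convergence starts at $p_T$.

The decrease of the residual $d(f(p_k),K)$ gives $T=O(\mu^2)$. This is also the order of the global estimates of Nesterov [11] and of Polyak and Tremba [12] for equations. We know of no better published estimate for Robinson's method.

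For a single function, the Newton direction is a gradient direction and much more is known. Yomdin [16] bounded the size of the set of nearly critical values, and the lengths of tame gradient curves and sequences were bounded in [2, 7, 8]. Daniilidis and Drusvyatskiy [3] treated curves driven by a prescribed tame family of sets. Algorithm 1.1 follows no prescribed function or family: its multiplier changes at every step, and $K$ need not be tame.

Our main result, Theorem 3.1, shows that the quadratic estimate can be improved for every cone. For each $\varepsilon>0$, if $\ell$ is large enough and $c$ is small enough, then
$$T\le C\mu^{\kappa+\varepsilon},\qquad 
\kappa=\begin{cases}3/2&\text{for an arbitrary closed convex cone},\\ 4/3&\text{for a semialgebraic cone},\\ 1&\text{for a polyhedral cone}.\end{cases}$$
In the first case $C$ is independent of $n$ and $K$. The second case covers second-order and semidefinite constraints. Section 4 shows that each exponent is the best possible in its class.

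The proof rests on a Sard type estimate for ordered sets of nearly critical points. The constants come from a compactness argument. They are not explicit and depend on $\dim M$, so our setting differs from that of lower bounds such as [17], where the dimension grows with the number of steps. Our lower bounds concern the iterations studied here, not all algorithms.

## 2. NOTIONS AND PRELIMINARIES

Throughout, $M$ is a complete connected smooth Riemannian manifold of dimension $m$, and $\Omega\subset M$ is compact. The space $\mathbb R^n$ is Euclidean, and $K^\circ=\{z \mid \langle z,y\rangle\le0\text{ for all }y\in K\}$. Put $\Omega_1=\{p \mid d(p,\Omega)\le1\}$. For a $C^\ell$ mapping $f$ with covariant derivatives $D^jf$, let
$$\|f\|_\ell:=\max_{0\le j\le\ell}\ \max_{p\in\Omega_1}\|D^jf(p)\|.$$
If $\|f\|_2\le1$ and the geodesic $\exp_p(tw)$, $0\le t\le 1$, lies in $\Omega_1$, then
$$\|f(\exp_pw)-f(p)-Df(p)w\|\le\tfrac12\|w\|^2. \tag{2.1}$$

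As in [15], we call $p_0$ an *approximate solution* if the untruncated iteration from $p_0$ is well defined, converges to a solution of (1.1), and satisfies $\|v_k\|\le(1/2)^{2^{k-1}}\|v_{k-1}\|$ for $k\ge1$.

**Lemma 2.1.** *Suppose that $\|W_p^{-1}\|\le\mu$ and that the shortest element $v$ of $\Lambda(p)$ is nonzero. Then some $Z\in K^\circ$ satisfies*
$$\|Df(p)^*Z\|=1,\qquad \langle Z,f(p)\rangle=\|v\|,\qquad\|Z\|\le\mu .$$
*In particular, $\|v\|\le\mu\, d(f(p),K)$.*

*Proof.* The convex set $\{f(p)+Df(p)w-y \mid \|w\|<\|v\|,\ y\in K\}$ misses the origin. Separation gives $0\ne Z\in K^\circ$ with $\langle Z,f(p)\rangle\ge\|v\|\,\|Df(p)^*Z\|$. Equality holds because $f(p)+Df(p)v\in K$.

Choose $w$ with $Df(p)w\in-Z+K$ and $\|w\|\le\mu\|Z\|$. Then $\|Z\|^2\le-\langle Z,Df(p)w\rangle$, so $\|Z\|\le\mu\|Df(p)^*Z\|$. It remains to rescale $Z$. ∎

**Lemma 2.2.** *Suppose that $\|f\|_2\le1$, $\mu\ge2$, $p_0\in\Omega$, $\|W_{p_0}^{-1}\|\le\mu$ and $\mu\|v_0\|\le1/4$. Then the untruncated iteration satisfies $\|v_{k+1}\|\le\mu\|v_k\|^2$ for all $k$, and $p_0$ is an approximate solution.*

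*Proof.* We use Robinson's perturbation lemma [15, Lemma 2.1]: if $A$ is linear and $\|W_p^{-1}\|\|A\|<1$, then
$$\|(W_p+A)^{-1}\|\le\frac{\|W_p^{-1}\|}{1-\|W_p^{-1}\|\|A\|}.$$
Assume the asserted inequality for the indices below $k$. Then $p_0$ is joined to $p_{k+1}$ by a broken geodesic of length at most $1/(2\mu)$. After parallel transport along it, $Df(p_{k+1})$ differs from $Df(p_0)$ by at most $1/(2\mu)$. Hence $\|W_{p_{k+1}}^{-1}\|\le2\mu$. Lemma 2.1 and (2.1) give $\|v_{k+1}\|\le\mu\|v_k\|^2$.

Thus $\mu\|v_k\|\le4^{-2^k}$. The sequence converges, and its limit solves (1.1) by (2.1). ∎

We need four facts about semialgebraic sets. See [14] for the first three and [10] for the last.

- **(S1)** A semialgebraic family of nonempty sets has a semialgebraic selection. The domain of a semialgebraic mapping is a finite union of semialgebraic $C^2$ submanifolds on each of which the mapping is $C^2$.
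- **(S2)** For a semialgebraic family of mappings on $[0,1]$, there is a number $b$ with the following property. For each member, one can remove at most $b$ points so that on every remaining interval it is $C^1$ and has monotone coordinates.
- **(S3)** A point in the closure of a semialgebraic set is the limit, as $t\downarrow0$, of a semialgebraic arc in that set.
- **(S4)** A Hausdorff limit of uniformly bounded compact members of a semialgebraic family is semialgebraic.

Finally, every nonempty compact set $A$ in an $r$-dimensional space contains points $a_1,\dots,a_r$, possibly repeated, such that each $a\in A$ equals $\sum\lambda_ia_i$ with $|\lambda_i|\le1$. To see this, choose from $A$ a basis of its span with maximal determinant and apply Cramer's rule. We call these points a *frame* of $A$.

## 3. COMPLEXITY ESTIMATE

**Definition 3.1.** Let $\mathcal Z\subset\mathbb R^n$ be nonempty and compact, and let $q$ be a $C^1$ mapping into $\mathbb R^n$. A *critical chain* for $(q,\mathcal Z)$ is a sequence $(x_j,z_j)$, $1\le j\le N$, with $z_j\in\mathcal Z$, such that
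$$\langle z,q(x_{j+1})-q(x_j)\rangle\ge1\quad\text{for all }z\in\mathcal Z\text{ and }j<N, \tag{3.1}$$
$$\|Dq(x_j)^*z_j\|\le1\quad\text{for all }j. \tag{3.2}$$
Its *height* is $\max_j\langle z_j,q(x_N)-q(x_1)\rangle$.

A subsequence of a critical chain is again a critical chain. We consider three cases:

- **(A)** $\mathcal Z$ is arbitrary and $\beta>1/2$;
- **(B)** $\mathcal Z$ is semialgebraic and $\beta>1/3$;
- **(C)** $\mathcal Z$ is a polytope and $\beta>0$.

**Lemma 3.1.** *Assume (A), (B) or (C). Let $q$ be a polynomial mapping of degree at most $d$, and let $H\ge1$. A critical chain in $[0,1]^m$ of height at most $H$ has at most $CH^\beta$ terms. The constant depends only on $m,d,\beta$ and, in cases (B) and (C), on $\mathcal Z$.*

*Proof.* For an integer $H\ge1$, let $N(H)$ be the largest possible number of terms. The maximum is over all $q$, and in case (A) also over all $n$ and $\mathcal Z$. By (3.1), $1\le N(H)\le H+1$.

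Suppose that $N(H)/H^\beta$ is unbounded. Then there are integers $H_\nu\to\infty$ such that
$$N(H)\le(H/H_\nu)^\beta N(H_\nu)\quad\text{for all integers }1\le H\le H_\nu. \tag{3.3}$$
For each $\nu$, take a chain with $N(H_\nu)$ terms and height at most $H_\nu$. We shall cover it by chains whose heights are too small for (3.3).

*Step 1. Normalization.* We suppress $\nu$ and assume $q(x_1)=0$. Put $g_j=\langle z_j,q\rangle$. We construct a polynomial mapping $Q$ into $\mathbb R^r$, a compact set $S\subset[-1,1]^r$ and points $\zeta_j\in S$ such that
$$g_j=H\langle\zeta_j,Q\rangle,\qquad y_j:=Q(x_j)\in[0,1]^r,\qquad y_1\le y_2\le\cdots \tag{3.4}$$
in the coordinatewise order. The number $r$ will not depend on $\nu$.

In case (A), let $r=\binom{m+d}{d}$, let $HQ_1,\dots,HQ_r$ be a frame of $\{g_j\}$, and put $S=[-1,1]^r$.

In case (B), let $r=n$, let $a_1,\dots,a_r$ be a frame of $\{z_j\}$, and put
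$$Q_i=\langle a_i,q\rangle/H,\qquad S=\Big\{\zeta\in[-1,1]^r \Bigm| \sum_i\zeta^{(i)}a_i\in\mathcal Z\Big\}.$$
Here $\langle\zeta,y_j\rangle$ increases with $j$ for every $\zeta\in S$.

In case (C), let $a_1,\dots,a_r$ be the vertices of $\mathcal Z$, and write $z_j=\sum_i\lambda_{ji}a_i$ with $\lambda_{ji}\ge0$. Put $\lambda_i=\max_j\lambda_{ji}$ and
$$Q_i=\lambda_i\langle a_i,q\rangle/H,\qquad\zeta_j^{(i)}=\lambda_{ji}/\lambda_i,\qquad S=[0,1]^r,$$
where $0/0=0$. Since all $\langle a_i,q(x_j)\rangle$ are nonnegative, the height bound gives $Q_i(x_j)\le1$.

*Step 2. Passage to the limit.* Let $\Gamma_\nu$ be the set of pairs $(y_j,\zeta_j)$. By (3.2), it is contained in the compact set
$$\Sigma_\nu=\{(Q(x),\zeta) \mid x\in[0,1]^m,\ Q(x)\in[0,1]^r,\ \zeta\in S,\ \|DQ(x)^*\zeta\|\le1/H_\nu\}.$$
Along a subsequence, these sets have Hausdorff limits $\Gamma\subset\Sigma$. The sets $\Sigma_\nu$ belong to one semialgebraic family, so $\Sigma$ is semialgebraic by (S4). We claim the following.

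- **(a)** Any two first components $y,y'$ of points of $\Gamma$ are comparable in the coordinatewise order.
- **(b)** In case (B), for such $y,y'$, the numbers $\langle\zeta,y'-y\rangle$ are all nonnegative or all nonpositive as $\zeta$ ranges over the second components of points of $\Sigma$.
- **(c)** Along every semialgebraic $C^1$ arc $(y(t),\zeta(t))$ in $\Sigma$, one has $\langle\zeta,\dot y\rangle=0$.

Properties (a) and (b) pass to the limit from Step 1. Suppose that (c) fails. After restriction, we may assume that $\langle\zeta,\dot y\rangle$ has no zero on the parameter interval $[0,1]$.

Choose $x_\nu(t)$ and $\zeta_\nu(t)$, subject to the conditions defining $\Sigma_\nu$, so that $(y_\nu(t),\zeta_\nu(t))$ is nearest to $(y(t),\zeta(t))$, where $y_\nu=Q(x_\nu)$. By (S1), the choice can be made semialgebraic jointly in $t$ and the parameters of the family. Clearly $(y_\nu,\zeta_\nu)\to(y,\zeta)$ uniformly.

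By (S2), along a further subsequence there is a fixed nondegenerate closed interval $J$ on which $x_\nu$ and $y_\nu$ are $C^1$ with monotone coordinates. Their lengths on $J$ are at most $m$ and $r$, respectively. Hence
$$\Big|\int_J\langle\zeta_\nu,\dot y_\nu\rangle\,dt\Big|=\Big|\int_J\langle DQ(x_\nu)^*\zeta_\nu,\dot x_\nu\rangle\,dt\Big|\le\frac m{H_\nu}\to0 .$$
Moreover, $\int_J\langle\zeta_\nu-\zeta,\dot y_\nu\rangle\,dt\to0$ by the length bound, and $\int_J\langle\zeta,\dot y_\nu-\dot y\rangle\,dt\to0$ by integration by parts. Thus $\int_J\langle\zeta,\dot y\rangle\,dt=0$, a contradiction. This proves (c).

*Step 3. A covering of $\Gamma$.* For a bounded set $E\subset\mathbb R^r\times\mathbb R^r$, put
$$\omega(E)=\sup\{|\langle\zeta,y'-y\rangle| \mid (y,\zeta),(y',\zeta')\in E\}.$$
We show that $\Gamma$ has countable coverings $\{E_i\}$ with $\sum\omega(E_i)^\beta$ arbitrarily small.

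Consider cases (A) and (B). By (S1), choose a frame $\eta_1(y),\dots,\eta_r(y)$ of each nonempty fibre $\Sigma_y$, semialgebraically in $y$. Decompose the projection of $\Sigma$ into submanifolds on which these mappings are $C^2$. By (c), each $\eta_i$ is normal to each submanifold.

The submanifolds are covered by countably many images $Y$ of closed balls under $C^2$ charts. Fix one such $Y$. Join $y,y'\in Y$ by the image $y(t)$, $0\le t\le1$, of a segment in the chart. Write $\Delta=\|y'-y\|$ and $\bar\eta_i=(\eta_i(y)+\eta_i(y'))/2$. Uniformly on $Y$,
$$\eta_i(y(t))=\bar\eta_i+(t-\tfrac12)\big(\eta_i(y')-\eta_i(y)\big)+O(\Delta^2),\qquad \dot y(t)=y'-y+O(\Delta^2).$$
Since $\langle\eta_i(y(t)),\dot y(t)\rangle=0$, it follows that
$$\langle\bar\eta_i,y'-y\rangle=\int_0^1\langle\bar\eta_i-\eta_i(y(t)),\dot y(t)\rangle\,dt=O(\Delta^3). \tag{3.5}$$
In particular, $\langle\eta_i(y),y'-y\rangle=O(\Delta^2)$. In case (B), suppose that $y,y'$ come from $\Gamma$. By (b), the two terms averaged on the left of (3.5) have the same sign, so each is $O(\Delta^3)$.

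The frame property now gives
$$|\langle\zeta,y'-y\rangle|\le C_Y\|y'-y\|^\gamma$$
for points $(y,\zeta),(y',\zeta')$ of $\Gamma$ over $Y$. Here $\gamma=2$ in case (A) and $\gamma=3$ in case (B).

Divide this part of $\Gamma$ into $L$ pieces by cutting the range $[0,r]$ of $\sum_iy^{(i)}$ into equal intervals. By (a), $\|y'-y\|\le r/L$ within each piece. The sum of $\omega^\beta$ over the pieces is therefore $O(L^{1-\gamma\beta})$, which tends to zero. Choosing $L$ separately for each $Y$ gives the required covering.

In case (C), we claim that $y^{(i)}$ takes only finitely many values on $\Gamma\cap\{\zeta^{(i)}>0\}$. Otherwise this set contains a convergent sequence on which $y^{(i)}$ is strictly monotone, say decreasing. By (a), its limit $(y_*,\zeta_*)$ lies in the closure of
$$\{(y,\zeta)\in\Sigma \mid y\ge y_*,\ y^{(i)}>y_*^{(i)},\ \zeta^{(i)}>0\}.$$
By (S3), this set contains an arc issuing from $(y_*,\zeta_*)$. On an initial interval the arc is $C^1$, all coordinates of $y$ are nondecreasing, and $y^{(i)}$ is not constant. As $\zeta\ge0$, we have $\langle\zeta,\dot y\rangle>0$ somewhere, contrary to (c). The increasing case is symmetric.

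Now classify the points of $\Gamma$ by the support of $\zeta$ and the coordinates of $y$ on that support. There are finitely many classes, and $\omega$ vanishes on each.

*Step 4. Conclusion.* Enlarge the covering sets slightly and use compactness. We obtain finitely many open sets $U_i$ covering $\Gamma$, and positive numbers $\omega_i\ge\omega(U_i)$, such that $\sum(3\omega_i)^\beta<1$.

For large $\nu$, these sets cover $\Gamma_\nu$ and $\omega_iH_\nu\ge1$. By (3.4), the terms with $(y_j,\zeta_j)\in U_i$ form a critical chain of height at most $2\omega_iH_\nu$. Hence (3.3) yields
$$N(H_\nu)\le\sum_iN(\lceil2\omega_iH_\nu\rceil)\le N(H_\nu)\sum_i(3\omega_i)^\beta<N(H_\nu).$$
This contradiction proves the lemma. ∎

We pass to smooth mappings by local Taylor approximation, following Yomdin [16].

**Proposition 3.1.** *Assume (A), (B) or (C), with $\mathcal Z$ contained in the ball of radius $3$ about the origin. Let $\ell\ge2$, $H\ge1$ and $\|q\|_\ell\le H$. Then a critical chain in $\Omega$ has at most $CH^{\beta+m/\ell}$ terms. The constant depends only on $M,\Omega,\ell,\beta$ and, in cases (B) and (C), on $\mathcal Z$.*

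*Proof.* Cover $\Omega$ by finitely many closed coordinate cubes inside $\Omega_1$. Divide each into $L^m$ equal cubes, and rescale each small cube to $[0,1]^m$.

In the new coordinates, $\|Dq(x_j)^*z_j\|\le C_0/L$. A Taylor polynomial $\tilde q$ of degree $\ell-1$ approximates $q$, together with its first derivative, within $C_0HL^{-\ell}$. Here $C_0$ is independent of $n$. Choose $L=O(H^{1/\ell})$ so that both bounds are at most $1/12$.

The terms in one small cube then form a critical chain for $(2\tilde q,\mathcal Z)$ of height at most $13H$. Apply Lemma 3.1 and sum over the cubes. ∎

The next lemma will absorb the linearization errors of the algorithm. Its proof uses F. Riesz's rising sun argument.

**Lemma 3.2.** *Let $I$ be a nonempty finite interval of integers, let $\delta>0$ and $t_k\in[\delta,1]$ for $k\in I$, and let $0<a\le1/4$. There are $\tau>0$ and $E\subset I$ with $|E|\ge a\delta^{4a}|I|$ such that every $k\in E$ satisfies*
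$$t_k\le2\tau/a,\qquad \sum_{k\le j<l}t_j\ge\tau(l-k)\quad\text{for all }l\in I,\ l>k .$$

*Proof.* Let $F_i$ consist of those $k$ for which some subinterval of $I$ starting at $k$ has average at most $2^{-i}$. The shortest such subinterval lies in $F_i$. Proceeding from left to right, we partition $F_i$ into such subintervals. Thus the average of $t_k$ over $F_i$ is at most $2^{-i}$.

We have $F_0=I$, and $F_i=\emptyset$ when $2^{-i}<\delta$. Take the first $i$ with $|F_{i+1}|\le(1-2a)|F_i|$. Since $1-2a\ge2^{-4a}$,
$$|F_i|\ge(1-2a)^i|I|\ge\delta^{4a}|I|.$$
At most $a|F_i|$ indices in $F_i$ have $t_k>2^{-i}/a$. Remove them from $F_i\setminus F_{i+1}$, call the remainder $E$, and put $\tau=2^{-i-1}$. ∎

We can now prove the main result.

**Theorem 3.1.** *Let $0<\varepsilon\le1$, $\ell\ge3(m+1)/\varepsilon$ and $0<c\le\varepsilon/200$. Let $K\subset\mathbb R^n$ be a nonempty closed convex cone, let $\|f\|_\ell\le1$, and let $\mu\ge2$. Run Algorithm 1.1 with $h=c/\mu$ from any initial point, and define $T$ by (1.2). Then:*

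1. *$T\le C\mu^{3/2+\varepsilon}$, where $C$ depends only on $M,\Omega,\varepsilon,\ell,c$.*
2. *If $K$ is semialgebraic, then $T\le C\mu^{4/3+\varepsilon}$, where $C$ depends also on $K$.*
3. *If $K$ is polyhedral, then $T\le C\mu^{1+\varepsilon}$, where $C$ depends also on $K$.*

*If $p_T\in\Omega$ and $\|W_{p_T}^{-1}\|\le\mu$, then $p_T$ is an approximate solution and no later step is truncated.*

*Proof.* The last assertion follows from Lemma 2.2. For the others, assume $T\ge1$, and put $r_k=d(f(p_k),K)$ and $\delta=c/\mu^2$. For $k<T$, let $Z_k$ be given by Lemma 2.1 at $p_k$. Then
$$h<\|v_k\|\le\mu r_k\le\mu,$$
so $r_k>\delta$ and $\delta\le t_k<1$. By (2.1),
$$f(p_{k+1})\in(1-t_k)f(p_k)+K+e_k,\qquad\|e_k\|\le h^2/2. \tag{3.6}$$
Since $h^2=(c/\mu)t_k\|v_k\|\le ct_kr_k$, we obtain
$$r_{k+1}\le(1-t_k/2)\,r_k\le r_k-\delta/2. \tag{3.7}$$
This gives the classical bound $T\le2\mu^2/c$. It also gives $\sum_{j<T-1}t_j\le2\ln(1/\delta)$.

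Hence there is an interval $I=\{k_0,\dots,k_1\}\subset\{0,\dots,T-1\}$ with
$$|I|\ge\frac T{1+4\ln(1/\delta)},\qquad\sum_{k_0\le j<k_1}t_j\le\frac12 .$$
For $k\in I$, put $u_k=\prod_{k_0\le j<k}(1-t_j)^{-1}\in[1,2]$ and $x_k=(p_k,u_k)$.

Apply Lemma 3.2 with $a=8c$, and set $V=4ch/\tau$. Then $V\le\|v_k\|\le\mu$ for $k\in E$.

Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$. For assertions 1 and 2, put $\mathcal Z_0=K^\circ\cap\mathbb B$. For assertion 3, put $\mathcal Z_0=K^\circ\cap\Pi$, where $\Pi$ is a fixed polytope with $\mathbb B\subset\Pi\subset2\mathbb B$. On $M\times\mathbb R$ define
$$q(p,u)=\frac u2\,(-\mu f(p),\,V,\,\mu),\qquad\mathcal Z=\mathcal Z_0\times\{1\}\times[0,1].$$
Relative to $\Omega\times[1,2]$, we have $\|q\|_\ell=O(\mu)$.

Let $z\in\mathcal Z_0$ and $j,j+1\in I$. By (3.6),
$$\mu u_{j+1}\langle z,f(p_{j+1})\rangle\le\mu u_j\langle z,f(p_j)\rangle+2ch.$$
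Also $u_{j+1}-u_j\ge t_j$. Consequently, for $\hat z\in\mathcal Z$ and $k<l$ in $E$,
$$\langle\hat z,q(x_l)-q(x_k)\rangle\ge\frac12\sum_{k\le j<l}(Vt_j-2ch)\ge ch(l-k). \tag{3.8}$$

For $k\in E$, choose $\hat z_k=(Z_k/\mu,\,1,\,(\|v_k\|-V)/\mu)\in\mathcal Z$. Then
$$\langle\hat z_k,q(p,u)\rangle=\frac u2\big(\|v_k\|-\langle Z_k,f(p)\rangle\big).$$
By Lemma 2.1, the derivative of this function in $u$ vanishes at $x_k$, and its gradient in $p$ there has norm $u_k/2\le1$.

Keep the first element of $E$ and every $\lceil1/(ch)\rceil$-th element after it. By (3.8), the corresponding pairs $(x_k,\hat z_k)$ form a critical chain with at least $ch|E|/2$ terms. Proposition 3.1 gives
$$|E|\le C\mu^{1+\beta+(m+1)/\ell}.$$
Since $|E|\ge8c\,\delta^{32c}|I|$, we conclude that
$$T\le C\mu^{1+\beta+(m+1)/\ell+64c}\ln\mu .$$
Take $\beta=\frac12+\frac\varepsilon4$, $\frac13+\frac\varepsilon4$ and $\frac\varepsilon4$, respectively. The three assertions follow because $\frac14+\frac13+\frac{64}{200}<1$. ∎

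Facts (S1)–(S4) hold in every o-minimal expansion of the real field [10, 14]. Assertion 2 therefore holds, with the same proof, for cones definable in such a structure. This includes the exponential and power cones.

## 4. SPECIAL CASES AND APPLICATIONS

We first state a global convergence result. We then show that the exponents are sharp, and finally turn to vector optimization.

### 4.1. Hadamard's type theorem

**Corollary 4.1.** *In Theorem 3.1, suppose that every $p$ with $0<d(f(p),K)\le d(f(p_0),K)$ belongs to $\Omega$ and satisfies $\|W_p^{-1}\|\le\mu$. Then Algorithm 1.1 converges to a solution of (1.1), and it reaches an approximate solution within the stated number of steps.*

*Proof.* By (3.7), either $p_T$ solves (1.1), or the last assertion of Theorem 3.1 applies. ∎

The exponent $1$ for polyhedral cones is forced by the step length. Indeed, take $M=\mathbb R$, $\Omega=[0,1]$, $K=\{0\}$, $f(x)=(x-1)/\mu$ and $p_0=0$. Then $T\ge\mu/c-1$.

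### 4.2. The semidefinite cone

Let $M=\mathbb R\times S^1$ be the flat cylinder with coordinates $(\sigma,\phi)$, and let $\Omega=[0,1]\times S^1$. Let $K$ be the cone of positive semidefinite symmetric $4\times4$ matrices, with the Frobenius norm.

**Proposition 4.1.** *Fix $\ell\ge2$ and $0<c\le1$. There is $c_1>0$ such that, for arbitrarily large $\mu$, some analytic $f$ satisfies $\|f\|_\ell\le1$ and $\|W_p^{-1}\|\le\mu$ for all $p\in M$, while $T\ge c_1\mu^{4/3}$ for $p_0=(1/2,0)$.*

*Proof.* Let $N\ge1$. For $\xi=(\xi_0,\xi_1,\xi_2,\xi_3)$, put
$$w=N(\sigma\xi_0-\xi_1),\qquad a=\xi_2\cos\phi+\xi_3\sin\phi,\qquad b=\xi_2\sin\phi-\xi_3\cos\phi .$$
Define a symmetric matrix $G(\sigma,\phi)$ by its quadratic form
$$G[\xi]=N^3\Big(\frac{\sigma^3\xi_0^2}3-\sigma^2\xi_0\xi_1+\sigma\xi_1^2\Big)-2wa+2\xi_0b+N\sigma\Big(\xi_2^2+\xi_3^2+\frac{\|\xi\|^2}6\Big).$$
Differentiation gives
$$N^{-1}\partial_\sigma G[\xi]=w^2-2\xi_0a+a^2+b^2+\|\xi\|^2/6,\qquad\partial_\phi G[\xi]=2wb+2\xi_0a. \tag{4.1}$$
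Hence the vector field $X=N^{-1}\partial_\sigma+\partial_\phi$ satisfies $DG\,X\succeq I/6$.

Choose $B\ge1$, independent of $N$, with $\|G\|_\ell\le BN^3$. Put
$$f=\frac{G-2BN^3I}{5BN^3},\qquad\mu=60BN^3 .$$
Then $\|f\|_\ell\le1$. Since $Df(p)(\mu X/2)\succeq I$ and $\|X\|\le2$, we have $\|W_p^{-1}\|\le\mu$ everywhere.

Let $p\in\Omega$ and $v=\lambda_1N^{-1}\partial_\sigma+\lambda_2\partial_\phi\in\Lambda(p)$. Then $Df(p)v\succeq-f(p)\succeq I/5$, so $\|v\|>h$. Evaluate (4.1) at $\xi^\pm=(1,\sigma,\pm\cos\phi,\pm\sin\phi)$. The first expression is at most $-1/2$ at $\xi^+$ and at least $3$ at $\xi^-$, and the second equals $\pm2$. Thus one of these two vectors gives
$$0\le(DG\,v)[\xi^\pm]\le-|\lambda_1|/2+2|\lambda_2|. \tag{4.2}$$
Therefore $|d\sigma(v)|\le4\|v\|/N$. Each step in $\Omega$ changes $\sigma$ by at most $4h/N$, and so $T\ge N/(8h)\ge N\mu/8$. ∎

### 4.3. Sharpness of the exponent 3/2

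On $\mathbb C^d$, write $[a,b]=\operatorname{Im}\sum_j\bar a_jb_j$. This is an antisymmetric real bilinear form. The following construction reuses directions at distant scales, an idea from Assouad's embedding theorem [1].

**Lemma 4.1.** *For every $\alpha>0$ there are $d$ and $\eta_0\in(0,1)$ with the following property. For $J\ge2$, put $N=2^J-1$ and $\eta=\eta_02^{-\alpha J}$. Then there is a $2$-Lipschitz curve $\theta$ in the unit ball of $\mathbb C^d$ such that*
$$(s-t)\,[\theta(t),\theta(s)]\ge\eta\min\{1,(s-t)^2\}\quad\text{for all }s,t\in[0,N]. \tag{4.3}$$

*Proof.* Put $\rho=2^{-\alpha/2}$. Choose an integer $L$ with $8\rho^L\le(1-\rho)^2$, and let $d=3\cdot4^L+2$.

Regard binary words as vertices of a tree, and set $\theta_\emptyset=0$. Treat the words $w$ of length $|w|<J$ one at a time, in order of increasing length. Choose a unit vector $u_w$ that is Hermitian orthogonal to $\theta_w$ and to every previously chosen $u_{w'}$ with $w'$ within tree distance $2L$ of $w$. There are fewer than $d$ conditions. Put
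$$\theta_{w0}=\theta_w+\rho^{|w|}u_w,\qquad\theta_{w1}=\theta_w+\mathrm i\rho^{|w|}u_w .$$

Take two words of length $J$ that begin with $w0$ and $w1$, where $|w|=j$. Write their vectors as $\theta_w+a$ and $\theta_w+b$. In the expansion of $[a,b]$, the pair $(u_w,u_w)$ contributes $\rho^{2j}$. Every other pair of vertices at most $L$ levels below $w$ contributes zero.

If $w'$ is $w$ or a descendant of $w$, then the Hermitian product of $u_{w'}$ with $\theta_w$ equals its product with $\theta_w-\theta_{w'}$. This product vanishes when $w'$ is at most $L$ levels below $w$, and its modulus never exceeds $\rho^j/(1-\rho)$. Summing the remaining terms, we find
$$[\theta_w+a,\theta_w+b]\ge\rho^{2j}-\frac{4\rho^{2j+L}}{(1-\rho)^2}\ge\frac{\rho^{2J}}2 .$$

Multiply the vectors of the words of length $J$ by $1-\rho$, and list them lexicographically as $\theta(0),\dots,\theta(N)$. They lie in the unit ball. With $\eta_0=(1-\rho)^2/4$, they satisfy $[\theta(i),\theta(i')]\ge2\eta$ for $i<i'$. Interpolate linearly.

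If $t<s$ lie in one interval $[i,i+1]$, then $[\theta(t),\theta(s)]\ge2\eta(s-t)$. Otherwise some integer $i$ lies strictly between them, and bilinearity gives
$$[\theta(t),\theta(s)]\ge2\eta\big(1-(1-i+t)_+(1-s+i)_+\big)\ge\eta\min\{1,s-t\}.$$
Antisymmetry now gives (4.3). ∎

**Proposition 4.2.** *Let $\varepsilon>0$ and $0<c\le1$. There are a Euclidean space $M$, a ball $\Omega\subset M$ and a single closed convex cone $K$ with the following property. For arbitrarily large $\mu$, some quadratic mapping $f$ satisfies $\|f\|_\ell\le1$ for all $\ell$, while $T\ge\mu^{3/2-\varepsilon}$ for $p_0=0$.*

*Proof.* Choose $\alpha>0$ with $1/(2+\alpha)>1/2-\varepsilon$, and use the notation of Lemma 4.1. Let $M=\mathbb R\times\mathbb C^d\times\mathbb C$, with points $p=(\sigma,\Theta,\xi)$. Let $\Omega$ be the ball of radius $4$ about the origin.

*Step 1. The iterates.* Fix $J$, and for the moment let $h\in(0,1]$ be arbitrary. Define the unit vector
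$$e(s)=\big(1/N,\ \theta(s)/N,\ \varrho(s)e^{\mathrm is}\big),\qquad\varrho(s)=\big(1-(1+\|\theta(s)\|^2)/N^2\big)^{1/2}.$$
It is $3$-Lipschitz in $s$. For $0\le k\le N/h$, put
$$s_k=kh,\qquad e_k=e(s_k),\qquad p_k=(\sigma_k,\Theta_k,\xi_k)=h\sum_{i<k}e_i.$$
Then $0\le\sigma_k\le1$, $\|\Theta_k\|\le1$ and $|\xi_k|\le h/\sin(h/2)+2/N<3$. Hence $p_k\in\Omega$.

*Step 2. The constraints.* Put $A=10N^2/\eta$. For $0\le j\le N/h$, define the quadratic polynomial
$$P_j(p)=2N-s_j-\langle e_j,p-p_j\rangle-A(\sigma-\sigma_j)\,[\theta(s_j),\Theta-\Theta_j].$$
Fix $j,k$, and write $\chi=\min\{1,(s_k-s_j)^2\}$. By (4.3), the number $b=N[\theta(s_j),\Theta_k-\Theta_j]$ is nonnegative, whichever of $j,k$ is larger. Also $\langle e_j,e_i\rangle\ge1-5\chi$ for all $i$ between $j$ and $k$, inclusive.

Set $Y=5\chi+AN^{-2}b\ge0$. Using (4.3) again, we obtain
$$-DP_j(p_k)e_k=\langle e_j,e_k\rangle+AN^{-2}\big(b+(s_k-s_j)[\theta(s_j),\theta(s_k)]\big)\ge1+Y .$$
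Since $\langle e_j,p_k-p_j\rangle\ge s_k-s_j-5N\chi$, we also have $P_j(p_k)\le2N-s_k+NY$. Thus $w_k=(2N-s_k)e_k$ satisfies
$$P_j(p_k)+DP_j(p_k)w_k\le0,\qquad DP_j(p_k)e_k\le-1. \tag{4.4}$$
For $j=k$, the linearized constraint $P_k(p_k)+DP_k(p_k)v\le0$ reads $\langle e_k,v\rangle\ge2N-s_k$. Its shortest solution is $w_k$.

*Step 3. One cone for all $J$.* Let $\Phi_J$ list the real monomials of degree at most two in $(\sigma,\Theta)$, followed by the real and imaginary parts of $\xi/N$. Write $P_j/A=\langle z_{J,j},\Phi_J\rangle$. There is $B\ge1$, independent of $J$, $h$ and $\ell$, such that
$$\|z_{J,j}\|\le B,\qquad\|\Phi_J\|_\ell\le B,\qquad\|D\Phi_J(p_k)e_k\|\le B/N .$$
Now set $\mu_J=243B^3J^4A$, and carry out Steps 1 and 2 with $h=c/\mu_J$.

Put $a_J=(1,J^{-1},J^{-2})$ and $b_J=(J^{-2},-2J^{-1},1)$. Then $\langle a_I,b_J\rangle=(I^{-1}-J^{-1})^2$, which is at least $1/(4J^4)$ for $I\ne J$. Define
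$$F_J=(\Phi_J,\,-8B^2J^4\sigma\, b_J),\qquad f_J=\frac{F_J}{81B^2J^4},\qquad\hat z_{J,j}=\frac{(z_{J,j},a_J)}{3B},$$
$$K=\{y \mid \langle\hat z_{I,i},y\rangle\le0\text{ for all }I\ge2\text{ and all }i\}.$$
We have $\|f_J\|_\ell\le1$, $\|\hat z_{J,j}\|\le1$ and $\langle\hat z_{J,j},f_J\rangle=P_j/\mu_J$.

For $I\ne J$, the function $R=\langle(z_{I,i},a_I),F_J\rangle$ satisfies
$$R(p_k)\le B^2,\qquad DR(p_k)e_k\le-B^2/N\le-1/A.$$
Hence $R(p_k)+DR(p_k)w_k\le0$. Together with (4.4), this shows that $w_k$ is the shortest element of $\Lambda(p_k)$ for $f_J$, and that
$$\langle\hat z_{I,i},Df_J(p_k)e_k\rangle\le-1/\mu_J\quad\text{for all }I,i. \tag{4.5}$$
By (4.5), $Df_J(p_k)(\mu_Je_k)\in y+K$ whenever $\|y\|\le1$. So $\|W_{p_k}^{-1}\|\le\mu_J$.

Since $\|w_k\|\ge N>h$, the points $p_k$ are the iterates of Algorithm 1.1, and $T\ge N/h\ge N\mu_J$. Finally, $\mu_J=O(J^4N^{2+\alpha})$, so $N\ge\mu_J^{1/2-\varepsilon}$ for large $J$. ∎

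### 4.4. Steepest descent in vector optimization

Let $\mathcal Z$ be a compact convex subset of the unit ball that generates the dual of an ordering cone. With unit step size, the steepest descent method of [6] takes the form
$$z_k\in\operatorname*{argmin}_{z\in\mathcal Z}\|Df(p_k)^*z\|,\qquad w_k=-Df(p_k)^*z_k,\qquad p_{k+1}=\exp_{p_k}w_k. \tag{4.6}$$
The standard nonconvex bound for reaching $\|w_k\|<\delta$ is $O(\delta^{-2})$; see [5].

**Corollary 4.2.** *Let $0<\varepsilon,\delta\le1$, $\ell\ge2m/\varepsilon$ and $\|f\|_\ell\le1$. Suppose that the iterates (4.6) satisfy $p_k\in\Omega$ and $\|w_k\|\ge\delta$ for $0\le k<T'$. Then*
$$T'\le C\delta^{-3/2-\varepsilon},$$
*where $C$ depends only on $M,\Omega,\varepsilon,\ell$. The exponent $3/2$ may be replaced by $4/3$ if $\mathcal Z$ is semialgebraic, and by $1$ if it is a polytope, with $C$ depending also on $\mathcal Z$. The exponents $3/2$ and $4/3$ cannot be lowered in their respective classes.*

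*Proof.* Optimality of $z_k$ and (2.1) give
$$\langle z,Df(p_k)w_k\rangle\le-\|w_k\|^2,\qquad \langle z,f(p_k)-f(p_{k+1})\rangle\ge\|w_k\|^2/2$$
for all $z\in\mathcal Z$. For $\rho\le1$, consider the indices with $\rho\le\|w_k\|<2\rho$. Keeping every $\lceil4/\rho\rceil$-th of them gives a critical chain for $(-f/(2\rho),\mathcal Z)$. By Proposition 3.1, there are at most $C\rho^{-1-\beta-m/\ell}$ such indices. Summation over $\rho=\delta,2\delta,4\delta,\dots$ proves the upper bounds.

For the exponent $3/2$, take $c=1$ in Proposition 4.2, and let $\mathcal Z$ be the closed convex hull of the vectors $\hat z_{I,i}$. We have $Df_J(p_k)^*\hat z_{J,k}=-e_k/\mu_J$, so (4.5) shows that the descent step is $e_k/\mu_J$. Thus (4.6) generates the same points, and we may take $\delta=1/\mu_J$.

For the exponent $4/3$, use the mapping of Proposition 4.1 with $\mathcal Z=\{-Y \mid Y\succeq0,\ \operatorname{tr}Y=1\}$. The inequality $Df\,X\succeq2I/\mu$ gives $\|w_k\|\ge1/\mu$. Since $Df(p_k)w_k\succeq\|w_k\|^2I$, estimate (4.2) gives $\|w_k\|=O(1/\mu)$ and $|d\sigma(w_k)|=O(1/(N\mu))$ in $\Omega$. The iterates therefore remain in $\Omega$ for at least a constant multiple of $\mu^{4/3}$ steps. ∎
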